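# Exact Synchronization and Optimal-Rate Learning of Nonlinear Multi-Agent Systems with Completely Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers synchronization and learning for heterogeneous robot manipulators whose inertia, Coriolis and gravity terms are unknown functions, either of class $C^s$ with $s\ge3$ or analytic in a strip. The leader is a linear system with bounded trajectories, it roots a spanning tree of the network, and states are measured exactly. We propose a two-layer controller with bounded gains, a growing radial basis function network, and a probing signal of decreasing amplitude and increasing frequency. Without disturbances, the robots synchronize exactly from every initial state and identify the three terms separately along the leader's orbit. Analytic terms are identified on any prescribed ball of configurations. The synchronization error and the errors along the orbit decay exponentially for a periodic leader. For a leader with Diophantine exponent $\kappa$, they are $O(t^{-s/\kappa})$ for $C^s$ dynamics and $O(\exp(-ct^{1/\kappa}))$ for analytic dynamics. If the leader has $d\ge2$ frequencies, $\kappa=d-1$, and its positions fill a $d$-dimensional set, no deterministic bounded-speed scheme learns faster in the worst case. For analytic dynamics, this optimality holds up to the constant $c$, among schemes whose error depends linearly on small input disturbances, as ours does.

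## I. INTRODUCTION

Teams of manipulators often work where no reliable model is available. Each robot must then follow a common leader while learning its own dynamics. Jandaghi et al. [1] addressed this problem with a distributed estimator and a radial basis function (RBF) neural network (NN) controller, removing the known inertia matrix required in [2]. Their main result, Theorem 2 of [1], builds on deterministic learning [3]. It assumes that the closed loop stays in a compact set, and its tracking and learning errors reach only a neighborhood of zero. It also identifies only the sum of the inertial, Coriolis and gravity forces, and its learning argument uses a periodic leader.

Other work treats parts of these limitations. Integral-of-sign feedback [4] and funnel control [5] track exactly, but use non-Lipschitz feedback or unbounded gains and return no model. Composite adaptive control [6] requires a finite parametrization, and the vanishing excitation of [7] concerns linear systems. Kernel adaptation [8], Lipschitz interpolation [9] and event-triggered Gaussian processes [10] give tracking guarantees with nonparametric models. However, as noted in [10], closed-loop data need not separate the drift from the input gain. In output regulation, infinitely many oscillators give exact periodic regulation [11], whereas smooth finite-dimensional regulators cannot in general do so robustly [12]. For almost periodic signals, [13] cancels prescribed frequencies and leaves a residual.

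In this study, we keep the first layer of [1] and design a new second layer. For $C^3$ or smoother dynamics, Theorem 2 removes the compactness hypothesis and covers quasi-periodic leaders. Without disturbances, it gives zero limiting errors and recovers the three terms separately. It also gives rates for periodic and Diophantine leaders, although the controller knows neither the frequencies nor any bound on the dynamics. Theorem 3 gives matching lower bounds on learning for the leaders and schemes described in the abstract. We know of no earlier result giving this separate nonparametric identification, or these sharp rates, under exact synchronization.

Several tools are borrowed. The feedback follows Slotine and Li [14], with a barrier as in [5]. Fitting the least complex consistent model, and using compactness to control its prediction error, are ideas from Lipschitz interpolation [9]. Lemma 1 is a sampling inequality of a known type [15], and Lemma 2 is modeled on the deterministic Norris lemma [16]. The analytic lower bound reflects the tradeoff between stability and convergence found in [17].

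## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation and Graph Theory

We write $|\cdot|$ for Euclidean and induced norms, and for the length of an interval. The symbols $\Lambda$ and $c$ denote positive constants that may change between occurrences, and $X\lesssim Y$ means $X\le\Lambda Y$. Signals are right-continuous.

The digraph has nodes $0,\dots,N$, with $a_{ij}>0$ if node $i$ receives data from node $j$ and $a_{ij}=0$ otherwise. The block of its Laplacian indexed by $1,\dots,N$ is $L_1$.

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, and let $\omega\in\mathbb R^d$ have rationally independent entries. Let $h(T)$ be the least $h$ such that $\{\omega t:0\le t\le T\}$ is $h$-dense in $\mathbb T^d$ for the maximum norm. Kronecker's theorem gives $h(T)\to0$. If $d=1$, then $h(T)=0$ for large $T$.

For $d\ge2$, we call $\omega$ *Diophantine with exponent* $\kappa\ge d-1$ if $|k^T\omega|\ge c|k|^{-\kappa}$ for all $k\in\mathbb Z^d\setminus\{0\}$. Almost every $\omega$ has this property for each $\kappa>d-1$. For such $\omega$, it is known [18], [19] that
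$$h(T)\lesssim T^{-1/\kappa}.\tag{1}$$

### B. Radial Basis Function NNs

An RBF NN is a finite real linear combination of Gaussians $\exp(-(q-\mu)^T(q-\mu))$, $\mu\in\mathbb R^n$. We work in one of two classes of real functions on $\mathbb R^n$.

- **(S)** The function $f$ is $C^s$ for an integer $s\ge3$, and $\|f\|_R$ is its $C^s$ norm on $|q|\le R$.
- **(A)** The function $f$ is holomorphic near the strip $|\operatorname{Im}q|\le\rho$, where $\rho>0$, and $\|f\|_R=\max\{|f(q)|:|\operatorname{Re}q|\le R,\ |\operatorname{Im}q|\le\rho\}$.

RBF NNs are dense for both norms. Indeed, differentiation in $\mu$ shows that their closure contains $e^{-q^Tq}$ times any real polynomial. Polynomials approximate $e^{q^Tq}f$ by the Weierstrass theorem in case (S), and by the Oka–Weil theorem on compact convex sets in case (A).

The next lemma replaces the persistent excitation condition of [1].

**Lemma 1.** *Let $J$ be an interval and $h=h(|J|)$. If $f\in C^k(\mathbb T^d)$, then*
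$$\max_{\mathbb T^d}|f|\le2\sup_{t\in J}|f(\omega t)|+\Lambda h^k,$$
*where $\Lambda$ depends only on $d$, $k$ and a bound on the $C^k$ norm. If $f$ is bounded and holomorphic in a strip, the last term can be replaced by $\Lambda e^{-c/h}$, with constants depending only on $d$, the bound and the strip.*

**Proof.** The case $h=0$ is immediate. Otherwise put $m=\lfloor1/(2dh)\rfloor$. There is a trigonometric polynomial $p$, of degree at most $m$ in each variable, with $\max|f-p|\lesssim(m+1)^{-k}$ by Jackson's theorem. In the holomorphic case, Fourier truncation gives $\max|f-p|\lesssim e^{-c(m+1)}$.

By Bernstein's inequality, $p$ varies by at most $dmh\max|p|\le\frac12\max|p|$ over a distance $h$. Hence $\max|p|\le2\sup_J|p(\omega t)|$, and $\max|f|\le2\sup_J|f(\omega t)|+3\max|f-p|$. ∎

### C. Problem Statement

The robots are described by
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+w_i,\qquad i=1,\dots,N,\tag{2}$$
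with $q_i\in\mathbb R^n$. The matrix $M_i$ is symmetric and positive definite. As for Christoffel symbols, $C_i(q,v)=\sum_lv_lC_{il}(q)$ and $C_i(q,v)v'=C_i(q,v')v$. The disturbance $w_i$ is piecewise continuous, with a known bound $|w_i|\le\bar w\le1/2$. The setting of [1] is $\bar w=0$.

A triple $\mathfrak m=(M,C,g)$ with this structure is called a *model*. Define
$$H(q,v,a)=M(q)a+C(q,v)v+g(q),$$
$$\operatorname{size}_R(\mathfrak m)=\|\mathfrak m\|_R+\max_{|q|\le R}|M(q)^{-1}|,$$
where $\|\mathfrak m\|_R$ is the largest norm of an entry of $M$, $C_l$ or $g$. For NN models, positive definiteness is required only on $|q|\le R$.

The leader is $\dot\chi_0=A_0\chi_0$, with $\chi_0\in\mathbb R^{2n}$ and position $q_0=\Pi\chi_0$, $\Pi=[I_n\ 0]$. Time starts at $t=1$.

**Assumption 1.** The eigenvalues of $A_0$ are imaginary and semisimple.

**Assumption 2.** Every node is reachable from node 0.

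**Assumption 3.** The entries of the model of robot $i$ belong to class (S) or (A). The class and its parameter $s$ or $\rho$ are known.

Semisimplicity makes all leader trajectories bounded, as [1] also needs. Put $y_i=\operatorname{col}(q_i,\dot q_i,\ddot q_i)$ for $i\ge0$. Taking a basis $\omega_1,\dots,\omega_d$ of the additive group generated by the leader's frequencies, we have $y_0(t)=Y(\omega t)$ for a trigonometric polynomial $Y$. Periodic and constant leaders correspond to $d=1$. The closure of the leader's orbit is $\mathcal T=Y(\mathbb T^d)$.

There are two objectives: (1) *synchronization*, $y_i-y_0\to0$; and (2) *learning*, the separate recovery of $M_i$, $C_i$ and $g_i$ on $\mathcal T$.

## III. DISTRIBUTED ADAPTIVE CONTROL

### A. First Layer: Distributed Cooperative Estimator

We use the estimator of [1], which goes back to [20]. With arbitrary gains $\beta_{i1},\beta_{i2}>0$, and with $\hat\chi_0=\chi_0$, $\hat A_0=A_0$, let
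$$\dot{\hat\chi}_i=\hat A_i\hat\chi_i+\beta_{i1}\sum_{j=0}^Na_{ij}(\hat\chi_j-\hat\chi_i),\qquad \dot{\hat A}_i=\beta_{i2}\sum_{j=0}^Na_{ij}(\hat A_j-\hat A_i).\tag{3}$$
Set $\hat y_i=\operatorname{col}(\Pi\hat\chi_i,\Pi\hat A_i\hat\chi_i,\Pi\hat A_i^2\hat\chi_i)$.

**Theorem 1** ([1], [20]). *Under Assumptions 1 and 2, $|\hat y_i-y_0|\lesssim e^{-ct}$, and $\hat y_i$ has a bounded derivative.*

**Proof.** For $k=1,2$, the matrix $\operatorname{diag}(\beta_{ik})L_1$ is a nonsingular M-matrix, so its eigenvalues have positive real parts. Thus $\hat A_i-A_0$ decays exponentially. The stacked errors $\hat\chi_i-\chi_0$ obey a linear equation with the Hurwitz matrix $I\otimes A_0-\operatorname{diag}(\beta_{i1})L_1\otimes I$, an exponentially decaying perturbation of that matrix, and an exponentially decaying input. They therefore decay exponentially too. ∎

### B. Second Layer: Decentralized Learning Control

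This layer is local, so we drop the index $i$. Fix any gain $K>0$ and any radius $R_*\ge0$. Let $\gamma=1.01$ and $t_j=\gamma^j$, $j\ge0$, and call $[t_j,t_{j+1})$ *epoch $j$*. Put
$$R_j=R_*+1+|q(1)|+|\dot q(1)|+\max_{1\le t\le t_j}|\hat y(t)|,\qquad \nu_j=\bar w+e^{-t_j^2}.$$
The radii $R_j$ increase to a finite limit $R_\infty$ and do not depend on the robot's dynamics.

*Learning law.* At time $t_j$, consider the models with RBF NN entries whose function $\hat H$ satisfies
$$|\hat H(y(t))-\tau(t)|\le\nu_j,\qquad1\le t<t_j.\tag{4}$$
Select any such model $\hat{\mathfrak m}_j=(\hat M_j,\hat C_j,\hat g_j)$ whose $\operatorname{size}_{3R_j}$ is within 1 of the infimum. Its function is denoted by $\hat H_j$.

This is a convex problem, and it requires no acceleration sensor. Condition (4) is equivalent to $|\int_J(\hat H(y)-\tau)\,dt|\le\nu_j|J|$ for all subintervals $J$, and integration by parts removes $\ddot q$.

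*Probing signal.* Let $\alpha_m=\nu_j^{4^{-m}}$, so that $\alpha_{m+1}^4=\alpha_m$. Set
$$m_j=\max\big(\{3\}\cup\{m:\alpha_m\le e^{-t_j}\}\big),\qquad\mu_j=\alpha_{m_j}.$$
With $p(t)=\operatorname{col}(\sin t,\dots,\sin nt)$, define
$$u_j(t)=\sum_{m=1}^{m_j}\alpha_m\,p(t/\alpha_m^2)$$
on the first half of epoch $j$, and $u_j=0$ on the second half. Then
$$|u_j|\lesssim\mu_j\le\nu_j^{1/64}+e^{-t_j}.\tag{5}$$

*Control law.* In epoch $j$, let $(\bar q,\bar v,\bar a)$ be the projection of $\hat y$ onto the ball of radius $R_j$. Put $\sigma=q+\dot q$ and $\psi=\Psi(|\sigma|/R_j)$, where $\Psi(x)=\max\{x-2,0\}/(3-x)$ on $[0,3)$. The torque is
$$\tau=\hat H_j(q,\dot q,\bar a+\bar v-\dot q)-\Big(KI+\tfrac12\dot{\hat M}_j\Big)(\sigma-\bar q-\bar v)-\psi\sigma+u_j,\tag{6}$$
where $\dot{\hat M}_j=\sum_l\dot q_l\,\partial_l\hat M_j(q)$. The model changes only $O(\log t)$ times before time $t$.

Below, constants may depend on the first layer, the design parameters, the initial state, and an upper bound on $\operatorname{size}_{3R_\infty}(\mathfrak m)$. They do not depend on $t$, $j$, $w$ or $\bar w$, and the controller uses none of them.

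**Theorem 2.** *Under Assumptions 1–3, consider (2)–(6) with arbitrary initial conditions.*

*(i) The solution exists for all $t\ge1$. The signals $y$ and $\tau$, the barrier gain $\psi$, and $\operatorname{size}_{3R_j}(\hat{\mathfrak m}_j)$ are uniformly bounded.*

*There are also constants $w_0,T_0,\Lambda>0$ and a function $E(t)\to0$, independent of $w$ and $\bar w$, such that the following hold whenever $\bar w\le w_0$, $t\ge T_0$ and $t\in[t_j,t_{j+1})$.*

*(ii) The synchronization error satisfies*
$$|y(t)-y_0(t)|\le E(t)+\Lambda\bar w^{1/64}.$$

*(iii) The learning errors satisfy*
$$\max_{\mathcal T}|\hat H_j-H|\le E(t)+\Lambda\bar w,$$
$$\max_{\mathcal T}\big(|\hat M_j-M|+|\hat C_j-C|+|\hat g_j-g|\big)\le E(t)+\Lambda\bar w^{1/64}.$$

*(iv) The function $E$ can be chosen as follows.*

| Leader | Class (S) | Class (A) |
|---|---|---|
| Periodic | $\Lambda e^{-ct}$ | $\Lambda e^{-ct}$ |
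| Diophantine with exponent $\kappa$ | $\Lambda t^{-s/\kappa}$ | $\Lambda\exp(-ct^{1/\kappa})$ |

*(v) In class (A) with $\bar w=0$, all entries of $\hat{\mathfrak m}_j$ converge to those of $\mathfrak m$ uniformly on $|q|\le R_*$.*

**Proof.** **(i)** We argue by induction over epochs. Suppose that the solution exists up to $t_j$, with $y$ bounded, $|\sigma|<3R_j$ and $|q|\le3R_j$. The true model satisfies (4) with the smaller tolerance $\bar w$. By density, the learning problem is feasible and
$$\operatorname{size}_{3R_j}(\hat{\mathfrak m}_j)\le\operatorname{size}_{3R_\infty}(\mathfrak m)+1.\tag{7}$$

While $|\sigma|<3R_j$, the equation $\dot q=-q+\sigma$ gives $|q|\le3R_j$ and $|\dot q|\le6R_j$. All terms of (6) except $\psi\sigma$ are then uniformly bounded, so
$$\tfrac12\tfrac{d}{dt}|\sigma|^2\le-c\psi|\sigma|^2+\Lambda.$$
Since $\psi>0$ implies $|\sigma|>2$, the right side is negative once $\psi$ reaches a constant $\psi_*$. Initially $\psi=0$, and increasing $R_j$ cannot increase $\psi$. Hence $\psi\le\psi_*$ throughout. This bounds $\tau$ and $\ddot q$ and completes the induction.

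**(ii) and (iii).** We take $j\ge j_0$ with $j_0$ a large constant, and $\bar w$ small. The orbit of $y_0$ is dense in $\mathcal T$, so by Theorem 1 we may assume that $R_j\ge\max_{\mathcal T}|y|+\frac12$ and that the projection in (6) is inactive.

Let $P_j$ and $Q_j$ be the second and fourth quarters of epoch $j$. Probing is on during $P_j$ and off during $Q_j$. Define
$$G_j=\hat H_j-H,\qquad U_j=\max_{\mathcal T}|G_j|,\qquad\Gamma_j=\max_{\mathcal T}|\nabla G_j|,$$
$$z=y-y_0,\qquad z_j^P=\sup_{P_j}|z|,\qquad z_j^Q=\sup_{Q_j}|z|.$$
With $h_j=h(t_j/400)$ and a sufficiently small constant $c_*\le1/64$, put
$$\varepsilon_j=e^{-c_*t_j}+\begin{cases}h_j^s&\text{in class (S)},\\ e^{-c_*/h_j}&\text{in class (A)},\end{cases}\qquad\delta_j=\bar w+\varepsilon_j.$$
We may assume $\delta_j\le1$. Then $\nu_j\le\delta_j$, and (5) gives both $\mu_j\lesssim\delta_j^{1/64}$ and $\mu_j\lesssim\bar w^{1/64}+\varepsilon_j$. By (2) and (4),
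$$|G_j(y(t))|\le2\nu_j,\qquad t<t_j.\tag{8}$$

*Step 1: Error dynamics.* Let $e=q-q_0$, $r=\dot e+e$ and $\xi=\operatorname{col}(e,\dot e)$. Substituting (6) into the identity $\hat H_j(y)=\tau+w+G_j(y)$ gives
$$\hat M_j\dot r+\Big(KI+\tfrac12\dot{\hat M}_j\Big)r+\psi\sigma=\Delta,\qquad\Delta=G_j(y)+w+u_j+O(e^{-ct}).$$
If $\psi>0$, then $|\sigma|>2R_j$, while $|q_0+\dot q_0|\le\sqrt2R_j$. In that case $r^T\sigma\ge0$ and $|r|\ge\frac12$. So we always have $\psi r^T\sigma\ge0$ and $\psi|\sigma|\lesssim|r|$.

The function $V=\frac12r^T\hat M_jr+\frac12K|e|^2$ therefore satisfies
$$\dot V\le-\tfrac K2(|r|^2+|e|^2)+|r||\Delta|.$$
By (7), $W=\sqrt V$ is comparable to $|\xi|$. Almost everywhere in the epoch,
$$\dot W\le-cW+\Lambda|\Delta|,\qquad|z|\lesssim W+|\Delta|.\tag{9}$$

*Step 2: Information supplied by probing.* By (i), $\tau=\tau^\circ+u_j$ on $P_j$, where $\tau^\circ$ is bounded and Lipschitz in time, uniformly in $j$.

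**Lemma 2.** *Suppose that $|P_j|\ge2\pi$ and that $\mu_j$ is below a threshold depending only on $n$. Let $\alpha=\alpha_m$ with $1\le m\le m_j$. Let $b:P_j\to\mathbb R$ and $B:P_j\to\mathbb R^{1\times n}$ be bounded and Lipschitz, with bounds independent of $j$. If*
$$\Big|\int_J(b+B\tau)\,dt\Big|\lesssim\alpha^4$$
*for all intervals $J\subset P_j$ with $|J|\le2\pi$, then $|b|+|B|\lesssim\alpha$ on $P_j$.*

*Proof of Lemma 2.* Fix $t_*\in P_j$ and an interval $J\subset P_j$ of length $2\pi\alpha^2$ containing it. For $1\le l\le n$, let $\zeta(t)=\sin(lt/\alpha^2)$. On $J$, this function has mean zero and total variation $4l$. Integration by parts gives $|\int_J(b+B\tau)\zeta\,dt|\lesssim\alpha^4$.

On $J$ we also have $b+B\tau=(b+B\tau^\circ)(t_*)+B(t_*)u_j+O(\alpha^2)$. Hence
$$\Big|B(t_*)\int_Ju_j\zeta\,dt\Big|\lesssim\alpha^4.$$
We split $\int_Ju_j\zeta\,dt$ into three parts.

- The term of amplitude $\alpha$ contributes $\pi\alpha^3$ times the $l$-th unit vector.
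- The smaller amplitudes sum to at most $2\alpha^4$, so they contribute $O(\alpha^6)$.
- A term of larger amplitude $\alpha'$ varies by $O(\alpha^2/\alpha')$ on $J$. Since $\zeta$ has mean zero and $\sum1/\alpha'\le2\alpha^{-1/4}$, these terms contribute $O(\alpha^{15/4})$.

The constants in this list depend only on $n$. Thus
$$\pi\alpha^3|B_l(t_*)|\le\Lambda\alpha^4+\Lambda_n\alpha^{15/4}|B(t_*)|.$$
Summing over $l$ and absorbing the last term gives $|B(t_*)|\lesssim\alpha$. This holds throughout $P_j$. Averaging $b+B\tau$ over $J$ then gives $|b(t_*)|\lesssim\alpha$, which proves the lemma.

To apply it, write $x=(q,v)$ and $F(x)=C(q,v)v+g(q)$. The plant is
$$\dot x=f_0(x)+\sum_{l=1}^nf_l(x)(\tau_l+w_l),$$
where $f_0=\operatorname{col}(v,-M^{-1}F)$ and $f_l$ is the $l$-th column of $\operatorname{col}(0,M^{-1})$. Vector fields act on functions by Lie differentiation. Let tildes denote the errors of the model $\hat{\mathfrak m}_{j+1}$, and set $B=\tilde MM^{-1}$ and $b=\tilde F-BF$. Then
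$$G_{j+1}(x,a)=b(x)+B(x)H(x,a).\tag{10}$$

We claim that, for each entry $\varphi$ of $b$ or $B$ and all $X_1,\dots,X_k\in\{f_0,\dots,f_n\}$,
$$|X_1\cdots X_k\varphi(x(t))|\lesssim\alpha_{k+1},\qquad t\in P_j.\tag{11}$$
Here $k<m_j$, also $k<s$ in class (S), and the constant may depend on $k$. By (7) and (i), all these functions of time are uniformly bounded and Lipschitz.

For $k=0$, (8) and (10) give $|b+B\tau|\lesssim\nu_j=\alpha_1^4$ along the trajectory, and Lemma 2 applies to each row. Next, let $\phi=X_2\cdots X_k\varphi$ satisfy $|\phi|\lesssim\alpha_k$ on $P_j$. For $J\subset P_j$ with $|J|\le2\pi$,
$$\int_J\Big(f_0\phi+\sum_l(f_l\phi)\tau_l\Big)dt=\big[\phi(x(t))\big]_J-\int_J\sum_l(f_l\phi)w_l\,dt=O(\alpha_k).$$
Since $\alpha_k=\alpha_{k+1}^4$, Lemma 2 proves (11) for $k$.

The position component of the bracket $[f_l,f_0]$ is the $l$-th column of $M^{-1}$. So the $2n$ fields $f_l$ and $[f_l,f_0]$ form a basis with a uniformly bounded inverse. Taking $k\le2$ in (11) bounds $b$, $B$ and their gradients by $\Lambda\mu_j$. By (10),
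$$|\nabla G_{j+1}(y(t))|\lesssim\mu_j,\qquad t\in P_j.\tag{12}$$

*Step 3: Learning estimates.* By (12), $|\nabla G_{j+1}(y_0(t))|\lesssim\mu_j+z_j^P$ on $P_j$. By (8) and Taylor's formula,
$$|G_{j+1}(y_0(t))|\lesssim\nu_j+\Gamma_{j+1}z_j^Q+(z_j^Q)^2\quad\text{on }Q_j.$$
In class (S), the functions $G_{j+1}\circ Y$ and $(\nabla G_{j+1})\circ Y$ are uniformly bounded in $C^s$ and $C^{s-1}$, respectively. In class (A), both are uniformly bounded and holomorphic in a fixed strip. Lemma 1 and $h_j^{s-1}\lesssim h_j^{s/2}$ give
$$\Gamma_{j+1}\lesssim z_j^P+\delta_j^{1/64},\qquad U_{j+1}\lesssim\delta_j+\Gamma_{j+1}z_j^Q+(z_j^Q)^2.\tag{13}$$

Moreover, $\tilde M=\partial_aG_{j+1}$ and $2\tilde C=\partial_vG_{j+1}$ lose no smoothness, and $\tilde g=G_{j+1}-\tilde Ma-\tilde Cv$. Applying Lemma 1 to $\tilde M$ and $\tilde C$ yields
$$\max_{\mathcal T}(|\tilde M|+|\tilde C|+|\tilde g|)\lesssim\mu_j+z_j^P+\varepsilon_j+U_{j+1}.\tag{14}$$

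*Step 4: Tracking with an accurate model.* Since $G_j$ is affine in the acceleration,
$$|G_j(y)|\le U_j+(\Gamma_j+\Lambda W)|z|.$$
Put $D(t)=U_j+\bar w+|u_j(t)|+e^{-c_*t_j}$. While $\Gamma_j$ and $W$ are below a small constant $c_1$, the terms containing $|z|$ can be absorbed in (9). This gives
$$|z|\lesssim W+D,\qquad\dot W\le-cW+\Lambda D.$$
There is therefore a constant $c_2>0$ such that, if $\Gamma_j+|\xi(t_j)|$, $U_j$ and $\delta_j^{1/64}$ are all at most $c_2$, then $W<c_1$ throughout the epoch.

We integrate the inequality for $W$ from $t_j$, and again from the midpoint of the epoch, where probing stops. Each of $P_j$ and $Q_j$ begins $t_j/400$ after the corresponding starting time. Thus, for $c_*$ small,
$$z_j^P\lesssim U_j+\delta_j+\mu_j,\qquad z_j^Q\lesssim U_j+\delta_j,\tag{15}$$
$$\sup_{[t_j,t_{j+1})}|z|\lesssim|\xi(t_j)|+U_j+\delta_j+\mu_j.\tag{16}$$
Insert (15) into (13), and use $|\xi(t_{j+1})|\le z_j^Q$ and Young's inequality $\delta_j^{1/64}U_j\le\delta_j+U_j^{64/63}$. We obtain, for a constant $\Lambda_1$,
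$$\Gamma_{j+1}+|\xi(t_{j+1})|\le\Lambda_1(U_j+\delta_j^{1/64}),\qquad U_{j+1}\le\Lambda_1(\delta_j+U_j^{64/63}).$$

Since $\gamma<64/63$, we can choose $0<c_3<\min\{c_2,1\}$ with $2\Lambda_1c_3\le c_2$ and $2\Lambda_1c_3^{64/63-\gamma}\le1$. Increase $j_0$ and decrease $w_0$ so that $\delta_j^{1/64}\le c_3$ and $4\Lambda_1\delta_j\le c_3$. Then the condition
$$U_j\le c_3,\qquad\Gamma_j+|\xi(t_j)|\le c_2\tag{17}$$
passes from $j$ to $j+1$, and it implies
$$U_{j+1}\le\max\{2\Lambda_1\delta_j,\ U_j^\gamma\}.\tag{18}$$

*Step 5: Condition (17) is reached.* Fix $\eta>0$. Call epoch $j$ *familiar* if every value of $y$ in it lies within $\eta$ of a value taken before $t_j$. Choosing an offending point from each unfamiliar epoch produces an $\eta$-separated subset of the bounded set in (i). So the number of unfamiliar epochs is at most a constant $N_\eta$.

In a familiar epoch, (7) and (8) give $|G_j(y)|\lesssim\nu_j+\eta$. Then (9) gives $z_j^P+z_j^Q\lesssim\eta+\delta_j^{1/64}$. By (13), the same bound holds for $U_{j+1}+\Gamma_{j+1}+|\xi(t_{j+1})|$, with a constant independent of $\eta$.

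Choose $\eta$ small, then $j_0$ large and $w_0$ small, so that this bound implies (17) at $j+1$. One of the epochs $j_0,\dots,j_0+N_\eta$ is familiar. Hence (17) holds for all $j\ge j_1:=j_0+N_\eta+1$.

Finally, define
$$E_{j_1}=c_3,\qquad E_{j+1}=\max\{4\Lambda_1\varepsilon_j,\ E_j^\gamma\}.$$
Then $E_j\le c_3<1$ and $\limsup E_j\le(\limsup E_j)^\gamma$, so $E_j\to0$. Induction in (18) gives $U_j\le\max\{4\Lambda_1\bar w,E_j\}$. Together with (14)–(16) and $|\xi(t_j)|\le z_{j-1}^Q$, this proves (ii) and (iii), with $T_0=t_{j_1+1}$ and $E(t)=\Lambda(E_{j-1}+E_j)$ on epoch $j$.

**(iv)** For a periodic leader, $h_j=0$ for large $j$. For a Diophantine leader, (1) applies. In each case there is a function $E^*$ of the form in the table such that, for all $j$ beyond a constant $j_2\ge j_1$,
$$4\Lambda_1\varepsilon_j\le E^*(t_{j+1}),\qquad E^*(t_j)^\gamma\le E^*(t_{j+1}).$$
In the exponential cases, take prefactor 1 and a small $c$, and use $\kappa\ge1$. In the polynomial case, the second inequality holds once $E^*(t_j)$ is small. Induction gives
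$$E_j\le\max\{E^*(t_j),\ c_3^{\,t_j/t_{j_2}}\},\qquad j\ge j_2.$$
Since $t_{j-1}\ge t/\gamma^2$ on epoch $j$, the stated rates follow.

**(v)** Here $m_j\to\infty$ and $\mu_j\to0$. By (7) and Montel's theorem, every subsequence has a further subsequence along which $\hat{\mathfrak m}_{j+1}-\mathfrak m$ converges locally uniformly on $\{|\operatorname{Re}q|<3R_{j_0},\ |\operatorname{Im}q|<\rho\}$. We may also assume that the state at the midpoint of $P_j$ converges to a point $x_*$. By (ii), its position lies in $|q|\le R_{j_0}$.

By (11), the limiting functions $b$, $B$ and all their iterated Lie derivatives vanish at $x_*$. The fields $f_l$ and $[f_l,f_0]$ form a smooth frame, so all partial derivatives of $b$ and $B$ vanish there. Both functions are real analytic on the connected set $\{|q|<3R_{j_0}\}\times\mathbb R^n$, and hence are zero.

It follows that $\tilde M=0$ and $\tilde C(q,v)v+\tilde g(q)=0$ in the limit. Setting $v=0$ and using the symmetry of $\tilde C$ gives $\tilde g=0$ and $\tilde C=0$. Every subsequential limit is thus zero, which proves (v). ∎

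### C. Limit on the Learning Rate

Let $\mathcal P$ consist of the plants with $M=I$, $C=0$, and a gradient field $g$ whose entries have norm at most 1 for every $R$. The initial state is fixed.

A *scheme* is any deterministic causal rule that produces the torque and an estimate $\hat H_t$ from the record of $q$ and $\tau$. It may know the leader and $\bar w$, and it need not synchronize.

**Theorem 3.** *Let $d\ge2$, and let the position component of $Y$ have rank $d$ at some point. Suppose that, for every $\bar w\in[0,w_0]$, a scheme has a closed-loop solution on $[1,\infty)$ with $|\dot q|\le v_*$ when $g=0$ and $w=0$. Suppose also that it guarantees*
$$\max_{\mathcal T}|\hat H_t-H|\le E(t)+\Lambda_0\bar w,\qquad t\ge T_0,\tag{19}$$
*along every solution, for all plants in $\mathcal P$ and all $|w|\le\bar w$. Here $w_0,v_*,T_0,\Lambda_0>0$ and $E$ do not depend on $\bar w$. Then, for all large $t$,*
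$$E(t)\ge c\,t^{-s/(d-1)}\ \text{ in class (S)},\qquad E(t)\ge\exp(-\Lambda t^{1/(d-1)})\ \text{ in class (A)}.$$
*The first bound uses only $\bar w=0$.*

**Proof.** By the rank condition, the closure of the leader's positions contains a bi-Lipschitz image of a $d$-dimensional cube. For small $\eta$, it therefore contains $c\eta^{-d}$ points at mutual distances at least $4\eta$. A path of length at most $v_*t$ comes within $\eta$ of at most $1+v_*t/(2\eta)$ of them.

Take $\eta=c't^{-1/(d-1)}$ with $c'$ small. For each $\bar w$, the path of the plant $g=0$, $w=0$ up to time $t$ then stays at distance at least $\eta$ from one of these points, say $q_*$.

In class (S), take $\bar w=0$ and a smooth function $\phi$ supported in the open unit ball, with $|\nabla\phi(0)|=1$. For small $c$, the field
$$g(q)=c\eta^s(\nabla\phi)\big((q-q_*)/\eta\big)$$
defines a plant in $\mathcal P$. It vanishes along the path, so this plant and the plant $g=0$ produce the same record and the same estimate. Their functions $H$ differ by $c\eta^s$ at a point of $\mathcal T$. Thus (19) gives $2E(t)\ge c\eta^s$.

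In class (A), take a real Schwartz function $\phi$ whose Fourier transform is supported in the unit ball, with $|\nabla\phi(0)|=1$. Then $|\nabla\phi(q)|\le\Lambda_\phi e^{|\operatorname{Im}q|}$ on $\mathbb C^n$. Choose $L$ such that $|\nabla\phi(q)|\le1/(4\Lambda_0)$ for real $|q|\ge L$, and put
$$A=\Lambda_\phi^{-1}e^{-\rho L/\eta},\qquad\bar w=A/(4\Lambda_0).$$
For large $t$ we have $\bar w\le w_0$. Select $q_*$ for this value of $\bar w$. The field
$$g(q)=A(\nabla\phi)\big(L(q-q_*)/\eta\big)$$
defines a plant in $\mathcal P$, and $|g|\le\bar w$ along the path. With the disturbance $w=g(q)$ until time $t$, this plant reproduces the record of the undisturbed plant $g=0$. Hence $A\le2E(t)+2\Lambda_0\bar w$, which gives $E(t)\ge A/4$. ∎

The constants of Theorem 2 are uniform over $\mathcal P$, so our controller satisfies the hypotheses of Theorem 3. For these leaders with $\kappa=d-1$, its learning rate is therefore optimal, up to a constant factor in class (S) and a constant in the exponent in class (A).

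## IV. EXAMPLES

The following examples are consequences of the theorems. No numerical simulation is reported.

*Two-link arms.* The example of [1] uses planar two-link arms and a leader satisfying $\ddot q_0=-q_0$. The model entries are trigonometric polynomials, so they belong to class (A). For $\bar w=0$, Theorem 2 gives exact exponential synchronization for every $K>0$. It also gives exponential identification of $M_i$, $C_i$ and $g_i$ on the orbit, and their convergence on any prescribed ball.

Learning $H$ on the orbit cannot by itself give this conclusion. For every $m>0$, the models $(M,C,g)$ and $(M+mI,C,g+mq)$ have the same function $H$ on this orbit.

*Several frequencies.* Let $n=d$ and
$$q_0(t)=\operatorname{col}(\sin\omega_1t,\dots,\sin\omega_dt),\qquad\omega_l=2^{(l-1)/d}.$$
The rank condition holds at $0\in\mathbb T^d$. For $k\in\mathbb Z^d\setminus\{0\}$, the number $k^T\omega$ is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$. Its field norm has modulus at least 1, and its other $d-1$ conjugates are $O(|k|)$. Hence $\kappa=d-1$ when $d\ge2$.

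For this family and analytic dynamics, a bounded-speed scheme can satisfy (19) with exponentially decaying $E$ **if and only if $d\le2$**. With three frequencies, the optimal rate is $\exp(-\Theta(\sqrt t))$.

## V. CONCLUSION

For $C^s$ dynamics with $s\ge3$, or analytic dynamics, the proposed controller achieves global exact synchronization and separate identification of inertia, Coriolis and gravity terms in the disturbance-free setting of [1]. For the leaders and schemes of Theorem 3 with $\kappa=d-1$, its learning rate is optimal.

These guarantees have costs. The controller needs exact state measurements and stores the full record. Its network may grow without limit, and convergence is proved for the learned functions rather than for the weights. When $\bar w=0$, the probing frequency is unbounded. The error bounds require a small disturbance bound, and the exponent $1/64$ has not been optimized. Theorem 3 limits learning only, and we claim no lower bound on synchronization.

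## REFERENCES

[1] E. Jandaghi, D. L. Stein, A. Hoburg, P. Stegagno, M. Zhou, and C. Yuan, "Composite distributed learning and synchronization of nonlinear multi-agent systems with complete uncertain dynamics," arXiv:2403.00987, 2024.

[2] X. Dong, C. Yuan, P. Stegagno, W. Zeng, and C. Wang, "Composite cooperative synchronization and decentralized learning of multi-robot manipulators with heterogeneous nonlinear uncertain dynamics," *J. Franklin Inst.*, vol. 356, 2019.

[3] C. Wang and D. J. Hill, *Deterministic Learning Theory for Identification, Recognition, and Control*. CRC Press, 2009.

[4] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[5] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," *Proc. IEEE CDC*, 2019.

[6] L. Cervantes-Pérez, J. G. Romero, R. Ortega, V. Santibáñez, and J. Sandoval, "Three high performance global tracking composite adaptive controllers for fully actuated Euler-Lagrange systems: Experimental validation," arXiv:2609.27010, 2026.

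[7] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[8] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] J.-P. Calliess, "Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control," arXiv:1701.00178.

[10] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," arXiv:1911.06565.

[11] D. Astolfi, L. Praly, and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," arXiv:2109.06504.

[12] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794.

[13] Y. Li, W. Liu, G. Wang, and L. Xie, "Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals," arXiv:2606.12955, 2026.

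[14] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[15] C. Rieger and B. Zwicknagl, "Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning," *Adv. Comput. Math.*, vol. 32, 2010.

[16] M. Hairer and N. S. Pillai, "Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths," *Ann. Probab.*, vol. 41, 2013.

[17] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Rev.*, vol. 53, 2011.

[18] J. Bourgain, F. Golse, and B. Wennberg, "On the distribution of free path lengths for the periodic Lorentz gas," *Commun. Math. Phys.*, vol. 190, 1998.

[19] H. S. Dumas and S. Fischler, "Filling times for linear flow on the torus with truncated Diophantine conditions: A brief review and new proof," arXiv:2112.11786.

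[20] H. Cai and J. Huang, "The leader-following consensus for multiple uncertain Euler-Lagrange systems with an adaptive distributed observer," *IEEE Trans. Autom. Control*, vol. 61, 2016.
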